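# A Hill–Kertz Equation for Prophet Inequalities with Discounted I.I.D. Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prophet inequalities in which i.i.d. rewards arrive in $S$ phases of $m$ observations and are discounted by $\gamma\in(0,1)$ after each phase. Kim and Perchet (2026) found the best asymptotic competitive ratio of single-quantile policies in this model. We optimize over all stopping rules. For $S=\infty$, we determine the optimal ratio for every $m$ and $\gamma$. As $m\to\infty$, it tends to $1/(1+(1-\gamma)a)$, where
$$\int_0^1\frac{dy}{a+y-y\ln y}+\frac{\gamma}{(1-\gamma)(1+a)}=1.$$
This curve joins the Hill–Kertz constant $0.745\ldots$ to $1/2$. For finite $S$ with $\gamma^S\le0.48$, we determine the optimal ratio to within $6(1-\gamma)\gamma^S$, for every $m$. In particular, it tends to $1/(2-\eta)$ when $\gamma\uparrow1$ and $\gamma^S\to\eta<0.48$. For every finite phase profile, we also prove a guarantee strictly above that of Kim and Perchet. Finally, for $n$ geometrically discounted observations with $\gamma^{n-1}\le0.48$, the optimal ratio is exactly $1/(1+\gamma-\gamma^n)$.

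## 1 Introduction

A prophet inequality compares a gambler, who must accept or reject each reward on arrival, with a prophet, who takes the largest reward in hindsight. For independent nonnegative rewards, the gambler can secure half of the prophet's expectation [12]. For many i.i.d. rewards, a single threshold secures $1-1/e$, while the optimal rule secures $0.745\ldots$ [5, 7, 8].

Kim and Perchet [9] extended the constant $1-1/e$ to discounted rewards. Their canonical model has $S$ phases of length $m$, and rewards in phase $s$ are multiplied by $\gamma^{s-1}$. Put $b=1+\gamma+\dots+\gamma^{S-1}$. Their main result (Theorems 1 and 6) is that, as $m\to\infty$, the best ratio of a policy with a constant acceptance probability is
$$U_S(\gamma)=(1-e^{-1/b})\sum_{s=0}^{S-1}\gamma^se^{-s/b}.$$
For arbitrary rules, the proof of their Theorem 8 gives the asymptotic upper bound $1/(1+\gamma-\gamma^S)$. The two bounds meet at $1/2$ when $\gamma\uparrow1$ and $\gamma^S\to0$, but leave a gap at every fixed $\gamma$. For $\gamma=1/2$ and large $S$, they place the optimum between $0.565$ and $0.667$. We show that it is approximately $0.634$.

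Our approach is to cap the base rewards at the gambler's own value $u$. After capping, only the first phase can produce a reward above $\gamma u$. The gambler's thresholds in that phase cover essentially the same interval $[\gamma u,u]$. This reduces the problem to one phase, in which the mass above the cap is counted $b$ times. When $S$ is finite there is also a boundary term, which we charge to the prophet's losses below $\gamma u$.

Our contributions are as follows.

- **The optimal ratio among all stopping rules.** We define a constant $\kappa_m$ by a scalar recursion, whose limit is an integral equation. The optimal ratio is at most $1/\kappa_m$ (Theorem 2). If $\gamma^S\le0.48$, it is at least $1/(\kappa_m+6(1-\gamma)\gamma^S)$ (Theorem 6). The bounds coincide for $S=\infty$. They also give the exact limit $1/(2-\eta)$ when $\gamma\uparrow1$ and $\gamma^S\to\eta<0.48$. The $1/2$ barrier of [9] is the case $\eta=0$.

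- **A strict improvement for every finite phase profile.** In the guarantees of [9], including those for unequal phases and heterogeneous discounts, each per-phase factor $1-e^{-x}$ can be replaced by an explicit larger number (Theorem 9). A second bound for the canonical model tends to $0.745\ldots$ as $\gamma^S\to1$ and the horizon grows (Theorem 10).

- **An exact finite-horizon constant for geometric discounting.** For $m=1$ and $\gamma^{n-1}\le0.48$, the optimal ratio with $n$ observations is $1/(1+\gamma-\gamma^n)$ (Theorem 11). Letting $n\to\infty$ recovers Boshuizen's constant [3].

We do not find the exact ratio for finite $S$ and general $m$. For $\gamma^S>0.48$, our upper and lower bounds do not match in general.

## 2 Related Work

**Undiscounted i.i.d. rewards.** Prophet inequalities go back to Krengel and Sucheston [10]. Hill and Kertz [7] found the optimal i.i.d. constants and the extremal distributions, and Kertz [8] found the limiting integral equation. Allaart [2] obtained the same constant for Poisson arrivals, and Correa et al. [5] attained it with time-varying quantiles. Our recursion is the Hill–Kertz recursion with a different terminal value. The telescoping argument in Lemma 4 extends the classical one, of which Li [11, Proposition 2.1] gives a short account. Brustle et al. [4] used the same integral to compare a gambler and a prophet with different horizons, which is the idea behind Theorem 9.

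**Discounted rewards.** The closest work is [9], whose model and effective horizon we use. Boshuizen [3] proved the sharp ratio $1/(1+\gamma)$ for $m=1$ and $S=\infty$, as well as additive bounds for finite horizons. Allaart [1] described prophet regions for discounted bounded variables with arbitrary dependence.

**Random horizons.** For the gambler, discount weights act as the survival probabilities of a random horizon; see Giambartolomei et al. [6]. The random-horizon prophet earns at least as much as the discounted prophet. This inequality is one half of the comparison lemma in [9], and we apply it to capped rewards.

## 3 Problem Statement

Let $Y_1,Y_2,\dots$ be i.i.d. and nonnegative, with distribution function $F$ and $0<\mathbb EY<\infty$. The observations form consecutive phases with lengths $n_1,\dots,n_S$ and weights $1=\Gamma_0\ge\dots\ge\Gamma_{S-1}>0$. Observation $i$ in phase $s$ has weight $w_i=\Gamma_{s-1}$ and reward $X_i=w_iY_i$. The *effective horizon* is $B=\sum_iw_i$.

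The *canonical model* has $n_s=m$ and $\Gamma_{s-1}=\gamma^{s-1}$, with $0<\gamma<1$ unless stated otherwise. We allow $S=\infty$ and write
$$\eta=\gamma^S,\qquad b=\frac{1-\eta}{1-\gamma},\qquad B=mb,\qquad q=F^m.$$

**Competitive ratio.** The gambler knows $F$ and the weights, and earns zero by never stopping. Define
$$V=\sup_\tau\mathbb EX_\tau,\qquad \mathrm{OPT}=\mathbb E\sup_iX_i,\qquad \mathrm{CR}^*=\inf_F\frac{V}{\mathrm{OPT}},$$
where $\tau$ ranges over all stopping rules.

**Bellman values.** Let $\varphi(z)=\mathbb E(Y-z)_+$ and $M(z)=\mathbb E\max(Y,z)=z+\varphi(z)$. Then
$$M(z')-M(z)=\int_z^{z'}F\qquad(0\le z\le z'),\tag{1}$$
so $M$ is convex, nondecreasing and 1-Lipschitz. The iterate $M^m(z)$ is the optimal value of $m$ undiscounted observations with fallback reward $z$. Hence the value $u_k$ of the canonical model with $k$ phases satisfies $u_0=0$ and $u_k=M^m(\gamma u_{k-1})$. The increments $\delta_k=u_k-u_{k-1}$ satisfy
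$$0\le\delta_{k+1}\le\gamma\delta_k.\tag{2}$$
We write $u=u_S=V$. For $S=\infty$, summability of the weights gives $u=\lim_k u_k=M^m(\gamma u)$.

**The constants.** Let $h(y)=y-y\ln y$ on $[0,1]$ and $h(y)=1$ for $y\ge1$. For $b\ge1$ and $x>0$, define $A(b,x)>0$ by
$$\int_0^b\frac{dy}{A(b,x)+h(y)}=x.\tag{3}$$
The root exists and is unique because $\int_0^1dy/h(y)=\infty$. Put $a(b)=A(b,1)$. Then $a(1)=0.3414\ldots$ is Kertz's constant [8], and $1/(1+a(1))=0.745\ldots$.

For the discrete version, fix a real $N\ge1$ and let $\chi_N(y)=\max_{0\le r\le1}(yr-r^N/N)$. Given $a\ge0$, set
$$y_m=b,\qquad y_j=\chi_N(y_{j+1})-a/N\quad(0\le j<m).\tag{4}$$

**Lemma 1.** *There is a unique $a=a_{m,N}(b)\ge0$ for which $y_0=0$, and for this value $y_0\le y_1\le\dots\le y_m$. Write $a_m(b)=a_{m,m}(b)$. Then:*

1. *$a_{m,N}(b)\le A(b,m/N)$.*
2. *$b-1\le a_m(b)\le a(b)$, and $a_m(b)\to a(b)$ as $m\to\infty$. Also $a_1(b)=b-1$.*
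3. *The function $a(b)+1-b$ is positive, decreasing, and less than $0.35$.*

The proof is in Appendix A.1. For the canonical model we set
$$\kappa_m=1+(1-\gamma)a_m(b),\qquad \kappa=\lim_{m\to\infty}\kappa_m=1+(1-\gamma)a(b).$$

## 4 Limits of All Stopping Rules in the Canonical Model

We begin with the upper bound, which needs no condition on $\eta$.

**Theorem 2.** *For all $m\ge1$, $1\le S\le\infty$ and $0<\gamma<1$, we have $\mathrm{CR}^*\le1/\kappa_m$.*

*Proof sketch.* We use a distribution of Hill–Kertz type on $[\gamma,1]$, together with a rare large reward. It is chosen so that one phase raises the fallback $\gamma$ to at most $1$. The gambler's value is then at most $1$ for any number of phases. The prophet collects the maximum of the first phase and the rare rewards of every phase. By (4), these add up to $\kappa_m$. Appendix A.2 gives the details. ∎

Lemma 1 gives $\kappa>1+\gamma-\gamma^S$. Thus Theorem 2 strictly improves the asymptotic upper bound of [9] for arbitrary rules.

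## 5 The Optimal Threshold Algorithm

### 5.1 Bounding the Expected Maximum

Three estimates, proved in Appendix A.3, drive the lower bound. The first describes the prophet after capping.

**Lemma 3.** *In the canonical model, let $c\ge0$ and $Z_c=\sup_iw_i\min(Y_i,c)$. Put $L(c)=\int_0^{\gamma c}\Pr(Z_c\le z)\,dz$. Then*
$$\mathrm{OPT}\le\mathbb EZ_c+B\varphi(c),\qquad c-\mathbb EZ_c=\int_{\gamma c}^cq+L(c)\ \ge\ \int_0^c\frac{(1-\gamma)q}{1-\gamma q}.$$

The second bounds the mass above the cap by the gambler's progress in one phase.

**Lemma 4.** *Let $N\ge1$, $b\ge1$, $a\ge a_{m,N}(b)$ and $z\ge0$. With $\theta=M^m(z)$,*
$$Nb\,\varphi(\theta)\le\int_z^\theta(a+F^N).$$

The third links the gain from an extra phase to the integral in Lemma 3.

**Lemma 5.** *In the canonical model, for every integer $k\ge1$,*
$$k^2\delta_k\le\int_0^{u_k}\frac{dz}{1-\gamma q(z)}.$$

### 5.2 Algorithm

We analyze the standard backward-induction rule, whose expected reward is $u$.

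> **Algorithm 1.** At each observation, let $k$ be the number of later phases and $j$ the number of later observations in the current phase. Accept if the base reward is at least $M^j(\gamma u_k)$.

For $S=\infty$, the rule uses the same $m$ base thresholds $M^j(\gamma u)$ in every phase.

**Theorem 6.** *Let $m\ge1$, $1\le S\le\infty$ and $0<\gamma<1$, with $\gamma^S\le0.48$. Then*
$$\kappa_m\le\frac1{\mathrm{CR}^*}\le\kappa_m+6(1-\gamma)\gamma^S.$$

*Proof sketch.* Apply Lemma 3 with $c=u$, and Lemma 4 to the first phase. The integrals of $q$ over $[\gamma u,u]$ cancel, leaving
$$\mathrm{OPT}\le\kappa_mu+(a_m(b)+1)\gamma\delta_S-L(u).$$
The term $\delta_S$ is absent when $S=\infty$. For finite $S$, Lemma 5 bounds it by a small multiple of $u$ plus a multiple of $L(u)$. The condition $\gamma^S\le0.48$ ensures that $-L(u)$ absorbs the second part. The full proof is in Appendix A.4. ∎

The error term is less than $3/S$, uniformly in $m$ and $\gamma$. Combining the theorem with Lemma 1 gives the following exact values.

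**Corollary 7.**

1. *For $S=\infty$ and every $m$,*
$$\mathrm{CR}^*=\frac1{1+(1-\gamma)\,a_m\big(1/(1-\gamma)\big)}.$$
*Its limit as $m\to\infty$ is $1/\kappa$, which tends to $0.745\ldots$ as $\gamma\downarrow0$ and to $1/2$ as $\gamma\uparrow1$.*
2. *If $\gamma\uparrow1$ and $\gamma^S\to\eta\in[0,0.48)$, then $\mathrm{CR}^*\to1/(2-\eta)$, uniformly in $m$.*

For fixed $\gamma$, the error in the long-phase limit is exponentially smaller than $\gamma^S$. Thus $\kappa$ also captures the leading effect of having finitely many phases.

**Proposition 8.** *For each $\gamma\in(0,1)$ there are $\rho<1$ and $S_0$ such that, for all finite $S\ge S_0$ and all $m$,*
$$\frac1{\mathrm{CR}^*}\le\kappa+\frac{3(\gamma\rho)^S}{1-\gamma}.$$

The proof is in Appendix A.5.

## 6 Beyond Single-Quantile Guarantees for Every Profile

We now drop the restriction on $\eta$ and allow general phases. Define $K(x)=1/(1+A(1,x))$. Since $h(y)>y$ on $(0,1)$, equation (3) gives $x<\ln(1+1/A(1,x))$. Equivalently,
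$$K(x)>1-e^{-x}.\tag{5}$$

**Theorem 9.** *For every finite phase profile, with $x_s=n_s/B$,*
$$\mathrm{CR}^*\ \ge\ \sum_{s=1}^S\Gamma_{s-1}K(x_s)\prod_{t<s}\big(1-K(x_t)\big)\ >\ \sum_{s=1}^S\Gamma_{s-1}(1-e^{-x_s})\prod_{t<s}e^{-x_t}.$$

The proof is in Appendix A.6. Both sums depend only on the weights and the phase proportions. The right-hand sum is the asymptotic guarantee of [9, Theorem 18], and it equals $U_S(\gamma)$ in the canonical model.

The next bound is useful when there are many phases and little total discount. Let $\ell=\ln(1/\eta)/(1-\eta)$, with $\ell=1$ at $\eta=1$. Define $d(\eta)>0$ by
$$\int_0^1\frac{dy}{d(\eta)+(1-\eta)y+h(y)}=\ell.\tag{6}$$

**Theorem 10.** *In the canonical model with finite $S$ and $0<\gamma\le1$,*
$$\mathrm{CR}^*\ge\frac{B}{B+1}\cdot\frac1{2-\eta+d(\eta)},\qquad\text{and}\qquad\frac1{2-\eta+d(\eta)}>\frac{1-e^{-(2-\eta)\ell}}{2-\eta}.$$

The proof is in Appendix A.7. The last expression is the limit of $U_S(\gamma)$ as $S\to\infty$ with $\gamma^S\to\eta>0$. Hence single-quantile policies are strictly suboptimal in every such limit. At $\eta=1$ we have $d(1)=a(1)$, which recovers $0.745\ldots$.

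**Remark (the condition on $\eta$).** Some restriction is necessary in Corollary 7(2). Discounting does not increase $V$, and it retains at least a fraction $\eta$ of $\mathrm{OPT}$. The undiscounted hard instances therefore bound the limiting ratio by $0.746/\eta$, which is below $1/(2-\eta)$ for $\eta\ge0.86$. We have not optimized the constant $0.48$.

## 7 Finite-Horizon Geometric Discounting

With one observation per phase, the error term can be removed.

**Theorem 11.** *Let $X_i=\gamma^{i-1}Y_i$ for $1\le i\le n$, where $n\ge2$ and $0<\gamma<1$. Suppose that*
$$(n-1)^2(1-\gamma)^2\ge\gamma^2(1-\gamma^{n-1}),\tag{7}$$
*which holds whenever $\gamma^{n-1}\le0.48$. Then*
$$\mathrm{CR}^*=\frac1{1+\gamma-\gamma^n}.$$

The proof, in Appendix A.8, caps the rewards at the gambler's first threshold.

## 8 Numerical Values

The table shows rounded values for $S=\infty$ and $m\to\infty$. They are not used in the proofs.

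| $\gamma$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Single-quantile guarantee [9] | 0.619 | 0.592 | 0.565 | 0.538 | 0.513 |
| **Optimal ratio (Corollary 7)** | **0.727** | **0.684** | **0.634** | **0.579** | **0.526** |
| Upper bound $1/(1+\gamma)$ [9] | 0.909 | 0.769 | 0.667 | 0.588 | 0.526 |

For $S=2$ and $\gamma=1/2$, Theorem 9 raises the guarantee from about $0.61$ to about $0.68$.

## 9 Conclusion

With infinitely many long phases, the optimal ratio is obtained by moving the upper limit of Kertz's integral from $1$ to $b$, the effective number of phases. For finite $S$ with $\gamma^S\le0.48$, the same formula is accurate to within $6(1-\gamma)\gamma^S$. Two questions remain open: the exact ratio for a fixed finite number $S\ge2$ of long phases, and the many-phase limit for $0.48<\eta<1$.

## A Appendix

### A.1 Proof of Lemma 1: Properties of the constants

The function $\chi_N$ is continuous and nondecreasing. It vanishes on $(-\infty,0]$ and satisfies $\chi_N(y)\le y$ for $y\ge0$. Hence $y_0$ is continuous and strictly decreasing in $a$, is nonnegative at $a=0$, and tends to $-\infty$. This gives a unique root.

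At the root, a negative $y_j$ would force $a>0$ and then $y_0=-a/N<0$. So all $y_j$ are nonnegative, and $y_j\le\chi_N(y_{j+1})\le y_{j+1}$.

**Part 1.** Let $A=A(b,m/N)$. By (3), the solution of $\zeta'=-(A+h(\zeta))$ with $\zeta(0)=b$ reaches zero at time $m/N$. Fix $r\in(0,1]$ and put $\lambda=-N\ln r$. The tangent to the concave function $h$ at $r^N$ gives $h(y)\le r^N+\lambda y$. Therefore
$$(\zeta e^{\lambda t})'\ge-(A+r^N)e^{\lambda t}.$$
Integrating over $[t,t+1/N]$ gives $\zeta(t+1/N)\ge r\zeta(t)-(A+r^N)/N$. Taking the supremum over $r$,
$$\zeta(t+1/N)\ge\chi_N(\zeta(t))-A/N.$$
By induction, recursion (4) with $a=A$ satisfies $y_j\le\zeta((m-j)/N)$. Thus $y_0\le0$, and so $a_{m,N}(b)\le A$.

**Part 2.** Taking $r=1$ gives $\chi_m(y)\ge y-1/m$. Hence $0=y_0\ge b-1-a_m(b)$, with equality when $m=1$. Part 1 gives $a_m(b)\le a(b)$.

Taking $r=\min(1,y_{j+1})^{1/m}$ and using $1-r\le-\ln r$ gives
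$$y_{j+1}-y_j\le\frac{a_m(b)+h(y_{j+1})}{m}.$$
Suppose that $a_m(b)\le a'$ for infinitely many $m$, where $0<a'<a(b)$. For these $m$,
$$\sum_{j<m}\frac{y_{j+1}-y_j}{a'+h(y_{j+1})}\le1.$$
These are Riemann sums with mesh $O(1/m)$. They converge to $\int_0^bdy/(a'+h)>1$, a contradiction.

**Part 3.** Multiplying (3), with $x=1$, by $a(b)+1$ gives
$$a(b)+1-b=\int_0^1\frac{1-h(y)}{a(b)+h(y)}\,dy.$$
The right side is positive. It decreases because $a(b)$ increases, and its value at $b=1$ is $a(1)<0.35$. ∎

### A.2 Proof of Theorem 2: The hard distribution

Take the sequence (4) with $N=m$ and $a=a_m(b)$. For $0\le j<m$, let $r_j=\min(1,y_{j+1})^{1/(m-1)}$, with $r_0=1$ if $m=1$. These numbers are nondecreasing, and $r_j$ attains the maximum in $\chi_m(y_{j+1})$. Hence
$$my_{j+1}r_j-r_j^m=my_j+a.$$
Define $g_{j+1}=r_jg_j$, choosing $g_0>0$ so that $\sum_{j<m}g_j=1-\gamma$. Multiplying the last identity by $g_j$ and summing gives
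$$Bg_m-\sum_{j<m}r_j^mg_j=(1-\gamma)a.\tag{8}$$

Put $\theta_0=\gamma$ and $\theta_{j+1}=\theta_j+g_j$, so that $\theta_m=1$. Let $W$ take values in $[\gamma,1]$, with distribution function equal to $r_j$ on $[\theta_j,\theta_{j+1})$. Set
$$Y=W+\frac{g_m}{\varepsilon}\,\xi,$$
where $\xi$ is an independent Bernoulli variable with mean $\varepsilon$.

**The gambler.** For $j<m$,
$$M(\theta_j)\le\mathbb E\max(W,\theta_j)+g_m=\theta_j+\sum_{i=j}^{m-1}(1-r_i)g_i+g_m=\theta_{j+1}.$$
Thus $M^m(\gamma)\le1$. By induction $u_k\le1$ for every $k$, and so $V\le1$.

**The prophet.** Fix a finite $n'$ with $m\le n'\le mS$. Consider the events on which none, or exactly one, of $\xi_1,\dots,\xi_{n'}$ equals $1$. They give
$$\mathrm{OPT}\ge(1-\varepsilon)^{n'}\Big(\mathbb E\max_{i\le m}W_i+g_m\sum_{i\le n'}w_i\Big).$$
Here $\mathbb E\max_{i\le m}W_i=1-\sum_{j<m}r_j^mg_j$. Let $\varepsilon\downarrow0$ and then $n'\uparrow mS$. By (8), $\sup_F\mathrm{OPT}/V\ge1+(1-\gamma)a=\kappa_m$. ∎

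### A.3 Proofs of Lemmas 3–5: The three estimates

We use the following observation. If $H$ is a random positive integer with $\Pr(H\ge i)\ge w_i$ for all $i$, then every deterministic nonnegative sequence $(z_i)$ satisfies
$$\sup_iw_iz_i\le\mathbb E\max_{i\le H}z_i.\tag{9}$$
Indeed, the right side is at least $\Pr(H\ge i)z_i$ for each $i$.

**Proof of Lemma 3.** The first claim follows from $\sup_iX_i\le Z_c+\sum_iw_i(Y_i-c)_+$.

Since $Z_c\le c$, we have $c-\mathbb EZ_c=\int_0^c\Pr(Z_c\le z)\,dz$. Capped rewards after the first phase are at most $\gamma c$. Hence $\Pr(Z_c\le z)=q(z)$ for $\gamma c\le z<c$, which proves the equality.

For the last inequality, let $H'$ be independent of the rewards, with $\Pr(H'\ge s)=\gamma^{s-1}$ for all $s\ge1$. Apply (9) with $H=mH'$ and $z_i=\min(Y_i,c)$. This gives
$$\mathbb EZ_c\le\int_0^c\big(1-\mathbb E\,q^{H'}\big),\qquad\mathbb E\,q^{H'}=\frac{(1-\gamma)q}{1-\gamma q}.\qquad∎$$

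**Proof of Lemma 4.** It suffices to treat $a=a_{m,N}(b)$. Put $\theta_j=M^j(z)$ and $g_j=\varphi(\theta_j)=\theta_{j+1}-\theta_j$. By (1),
$$g_{j+1}=\int_{\theta_j}^{\theta_{j+1}}F.\tag{10}$$
By (4) and the definition of $\chi_N$, we have $Ny_{j+1}F-Ny_j\le a+F^N$ pointwise. Integrating over $[\theta_j,\theta_{j+1}]$ gives
$$Ny_{j+1}g_{j+1}-Ny_jg_j\le\int_{\theta_j}^{\theta_{j+1}}(a+F^N).$$
Sum over $j<m$, using $y_0=0$ and $y_m=b$. ∎

**Proof of Lemma 5.** We may assume that $\delta_k>0$. Then $\delta_1>\dots>\delta_k$ by (2). Define
$$e_1=\frac1{\delta_1},\qquad e_j=\frac1{\delta_j}-\frac1{\delta_{j-1}}\quad(2\le j\le k).\tag{11}$$
We claim that
$$\int_{u_{j-1}}^{u_j}\frac{dz}{1-\gamma q(z)}\ge\frac1{e_j}.$$
For $j=1$, this holds because the integrand is at least $1$.

For $j\ge2$, let $I_l$ be the image of $[\gamma u_{j-2},\gamma u_{j-1}]$ under $M^l$. Then $I_m=[u_{j-1},u_j]$, and $I_0,\dots,I_m$ all have positive length. Let $f_l$ be the average of $F$ on $I_l$. By (1), $|I_{l+1}|=f_l|I_l|$.

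Since $M(z)\ge z$, both endpoints of $I_l$ are nondecreasing in $l$. As $F$ is nondecreasing, $f_l\le f_m$. Writing $\bar q$ for the average of $q$ on $I_m$, Jensen's inequality gives
$$\frac{\delta_j}{\gamma\delta_{j-1}}=\prod_{l<m}f_l\le f_m^m\le\bar q.$$
A second application of Jensen's inequality proves the claim:
$$\int_{I_m}\frac{dz}{1-\gamma q}\ge\frac{\delta_j}{1-\gamma\bar q}\ge\frac{\delta_j}{1-\delta_j/\delta_{j-1}}=\frac1{e_j}.$$
Finally, $\sum_je_j=1/\delta_k$, so Cauchy–Schwarz gives $\sum_j1/e_j\ge k^2\delta_k$. ∎

### A.4 Proof of Theorem 6: The lower bound in the canonical model

The left inequality is Theorem 2. We prove the right one.

**Step 1: Reduction to the boundary term.** Put $\theta_0=\gamma u_{S-1}$ and $L=L(u)$. For $S=\infty$, put $\theta_0=\gamma u$ and $\delta_S=0$. In both cases $M^m(\theta_0)=u$ and $\gamma u-\theta_0=\gamma\delta_S$.

For any $a\ge a_m(b)$, Lemma 4 with $N=m$ gives
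$$\Delta:=\int_{\theta_0}^u(a+q)-B\varphi(u)\ge0.$$
By Lemma 3,
$$\begin{aligned}\mathrm{OPT}&\le u-\int_{\gamma u}^uq-L+\int_{\theta_0}^u(a+q)-\Delta\\&\le\big(1+(1-\gamma)a\big)u+(a+1)\gamma\delta_S-L-\Delta.\end{aligned}\tag{12}$$
From now on take $a=a_m(b)$. Inequality (12) settles the case $S=\infty$, so let $S$ be finite.

**Step 2: Bounding $\delta_S$.** By Lemma 3 and $q\le1$,
$$\int_0^u\frac{dz}{1-\gamma q}=u+\frac\gamma{1-\gamma}\int_0^u\frac{(1-\gamma)q}{1-\gamma q}\le(1+\gamma)u+\frac{\gamma L}{1-\gamma}.$$
Let $\omega=\min_{1\le k\le S}\gamma^{S-k+1}/k^2$. By (2), $\delta_S\le\gamma^{S-k}\delta_k$. Lemma 5 therefore gives
$$\gamma\delta_S\le\omega\Big((1+\gamma)u+\frac{\gamma L}{1-\gamma}\Big).\tag{13}$$

**Step 3: Absorbing $L$.** Put $T=\ln(1/\eta)\ge\ln(1/0.48)=0.7339\ldots$. We use two elementary inequalities:
$$S^2(1-\gamma)^2\ge\gamma T^2,\qquad T^2\ge1-e^{-T}.\tag{14}$$
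The first is $\sinh t\ge t$ at $t=T/(2S)$. The second holds at $T=\ln(1/0.48)$, and $(1-e^{-T})/T^2$ is decreasing.

Lemma 1 gives $(a+1)\gamma\le\gamma b+0.35\le\gamma b+1-\eta=b$. Since $\omega\le\gamma/S^2$,
$$\frac{(a+1)\gamma\omega}{1-\gamma}\le\frac{\gamma(1-\eta)}{S^2(1-\gamma)^2}\le\frac{1-\eta}{T^2}\le1.$$
Substitute (13) into (12). The coefficient of $L$ is then nonpositive. Using $a+1\le1.35b$, we obtain
$$\mathrm{OPT}\le(\kappa_m+E)u,\qquad E=1.35\,b(1+\gamma)\omega.$$

**Step 4: Estimating $E$.** Let $x=\sqrt\gamma$ and $k=\lfloor1/(1-x)\rfloor$, so that $1-1/k\le x<k/(k+1)$.

Suppose first that $k\le S$. The function $t^{k-1}(1-t)$ decreases on $[1-1/k,1]$, so $kx^{k-1}(1-x)\ge(k/(k+1))^k$. Hence $\omega\le\eta(1-x)^2(1+1/k)^{2k}$. With $b\le1/(1-\gamma)$, this gives
$$\frac E{(1-\gamma)\eta}\le1.35\,\frac{1+x^2}{(1+x)^2}\Big(1+\frac1k\Big)^{2k}.$$
For $k=1$, the right side is at most $5.4$. For $k\ge2$ we have $x\ge1/2$, and the right side is at most $1.35\cdot\frac59e^2<6$.

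Suppose now that $k>S$. Then $x\ge S/(S+1)$, so $T\le2$. Using $\omega\le\gamma/S^2$ and (14),
$$\frac E{(1-\gamma)\eta}\le2.7\,\frac{e^T-1}{T^2}.$$
The function $(e^T-1)/T^2$ is convex, as its series shows. It is less than $2.1$ at both ends of $[\ln(1/0.48),2]$. So the right side is again less than $6$. ∎

### A.5 Proof of Proposition 8: The error for a fixed discount factor

Let $b_\infty=1/(1-\gamma)$, $\nu=(a(b_\infty)+1-b_\infty)/2$ and $\rho=1-\nu$. By Lemma 1, $1/2<\rho<1$. We use (12) with $a=a(b)$. Lemma 1 gives
$$a+1-b\ge2\nu,\qquad a+1\le\frac{1.35}{1-\gamma}.$$

Put $\theta_j=M^j(\theta_0)$ and $g_j=\varphi(\theta_j)$. The $g_j$ are nonincreasing, so $mg_0\ge u-\theta_0\ge(1-\gamma)u>0$. Let $\pi=g_m/g_0$.

By (10), $F(\theta_j)g_j\le g_{j+1}$, and hence $\prod_{j<m}F(\theta_j)\le\pi$. By (1), $M^m$ is then $\pi$-Lipschitz on $[0,\theta_0]$. It follows that
$$\delta_S\le(\gamma\pi)^{S-1}u.$$
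If $\pi\le\rho$, the claim follows from (12).

If $\pi>\rho$, then (10), Jensen's inequality and the AM–GM inequality give
$$\int_{\theta_0}^u(a+q)\ge\sum_{j<m}g_j\big(a+(g_{j+1}/g_j)^m\big)\ge mg_m(a+\pi).$$
Therefore $\Delta\ge mg_m(a+\pi-b)\ge\nu\rho(1-\gamma)u$. Once $S$ exceeds a bound depending only on $\gamma$, this is at least $(a+1)\gamma^Su\ge(a+1)\gamma\delta_S$. Then (12) gives $\mathrm{OPT}\le\kappa u$. ∎

### A.6 Proof of Theorem 9: General discounts and phase lengths

Apply (9) with an independent $H$ satisfying $\Pr(H\ge i)=w_i$, so that $\mathbb EH=B$. Jensen's inequality gives the comparison of [9]:
$$\mathrm{OPT}\le\int_0^\infty(1-\mathbb EF^H)\le\int_0^\infty(1-F^B).\tag{15}$$

Fix a phase $s$ and $z\ge0$, and put $\theta=M^{n_s}(z)$. Use $1-F^B\le B(1-F)$ above $\theta$. Then apply Lemma 4 with $m=n_s$, $N=B$, $b=1$ and $a=A(1,x_s)$, as Lemma 1 permits. This gives
$$\mathrm{OPT}\le\theta-\int_z^\theta F^B+B\varphi(\theta)\le\theta+A(1,x_s)(\theta-z).$$
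Equivalently, $M^{n_s}(z)\ge K(x_s)\mathrm{OPT}+(1-K(x_s))z$.

Let $R_s$ be the optimal value at the start of phase $s$, with $R_{S+1}=0$. Then
$$R_s=\Gamma_{s-1}M^{n_s}(R_{s+1}/\Gamma_{s-1})\ge\Gamma_{s-1}K(x_s)\mathrm{OPT}+(1-K(x_s))R_{s+1}.$$
Iterating proves the first inequality.

Set $\Gamma_S=0$. For any $p_s\in[0,1]$, summation by parts gives
$$\sum_s\Gamma_{s-1}p_s\prod_{t<s}(1-p_t)=\sum_s(\Gamma_{s-1}-\Gamma_s)\Big(1-\prod_{t\le s}(1-p_t)\Big).$$
The coefficients $\Gamma_{s-1}-\Gamma_s$ are nonnegative and sum to $1$. The strict inequality now follows from (5). ∎

### A.7 Proof of Theorem 10: A bound in terms of the total discount

The argument adapts the quantile schedule of [5] to a decreasing weight.

**Step 1: A differential inequality.** Let $V_i$ be the optimal value before observation $i$, so that $V_i-V_{i+1}=w_i\varphi(V_{i+1}/w_i)$. Put $p_i=(w_1+\dots+w_i)/B$ and $p_0=0$. Let $\widehat V$ be the piecewise linear function on $[0,1]$ with $\widehat V(p_i)=V_{i+1}$.

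Write $\sigma=1-\eta$. For $\gamma<1$, phase $s$ starts at position $(1-\gamma^{s-1})/\sigma$. Hence $1-\sigma p\le w_i$ for $p\in(p_{i-1},p_i)$, and this also holds for $\gamma=1$. On the same interval $\widehat V(p)\ge V_{i+1}$. Since $\varphi$ is nonincreasing,
$$\widehat V'(p)=-B\varphi(V_{i+1}/w_i)\le-B\varphi\Big(\frac{\widehat V(p)}{1-\sigma p}\Big).$$

Let $p(t)$ solve $p'=1-\sigma p$ with $p(0)=0$, so that $p(\ell)=1$. The function $v(t)=\widehat V(p(t))/(1-\sigma p(t))$ satisfies $v(0)=V$ and $v(\ell)=0$. Almost everywhere,
$$v'\le\sigma v-B\varphi(v).$$

**Step 2: Integration.** Let $G(y)=d(\eta)+\sigma y+h(y)$. By (6), the solution of $y'=-G(y)$ with $y(0)=1$ reaches zero at time $\ell$. Since $G'(y)=\sigma+\ln(1/y)$,
$$\begin{aligned}-\big(G(y)v\big)'&\ge G(y)\big(v\ln(1/y)+B\varphi(v)\big)\\&\ge-y'\int_0^\infty\min\{\ln(1/y),B(1-F(z))\}\,dz.\end{aligned}$$
Integrate over $[0,\ell]$, using $\int_0^1\min\{\ln(1/y),c\}\,dy=1-e^{-c}$. This gives
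$$\big(2-\eta+d(\eta)\big)V\ge\int_0^\infty\big(1-e^{-B(1-F)}\big).\tag{16}$$

**Step 3: Comparison with the prophet.** For $x\in[0,1]$,
$$(1-x)^B\ge e^{-Bx}(1-x^2)^B\ge e^{-Bx}(1-Bx^2).$$
Also $t^2e^{-t}\le1-e^{-t}$ for $t\ge0$. Together these give
$$1-(1-x)^B\le(1+1/B)(1-e^{-Bx}).$$
The first claim now follows from (15) and (16).

For the second claim, replace $h(y)$ by the smaller quantity $y$ in (6). This gives $(2-\eta)\ell<\ln\big(1+(2-\eta)/d(\eta)\big)$, which rearranges to the stated inequality. ∎

### A.8 Proof of Theorem 11: Geometric discounting

Here $m=1$ and $S=n$, so $\kappa_1=1+\gamma-\gamma^n$. By Theorem 2, it suffices to show that $\mathrm{OPT}\le\kappa_1u$.

Let $c=\gamma u_{n-1}$. Then $u=c+\varphi(c)$ and $\varphi(c)=(1-\gamma)u+\gamma\delta_n$. Lemma 3 gives
$$\mathrm{OPT}\le\kappa_1u+(b-1)\gamma\delta_n-(1-\gamma)\int_0^c\frac F{1-\gamma F}.\tag{17}$$
If $\delta_n=0$, we are done. Otherwise, define $e_j$ as in (11).

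For $2\le j\le n$, the average of $F$ on $[\gamma u_{j-2},\gamma u_{j-1}]$ is $\delta_j/(\gamma\delta_{j-1})$, by (1). Jensen's inequality shows that the integral of $F/(1-\gamma F)$ over this interval is at least $1/e_j$. These intervals partition $[0,c]$, and $\sum_{j=2}^ne_j\le1/\delta_n$. By Cauchy–Schwarz,
$$\int_0^c\frac F{1-\gamma F}\ge(n-1)^2\delta_n.$$
Since $(b-1)\gamma=\gamma^2(1-\gamma^{n-1})/(1-\gamma)$, condition (7) makes the sum of the last two terms in (17) nonpositive.

Finally, suppose that $\gamma^{n-1}\le0.48$, and put $T=(n-1)\ln(1/\gamma)$. Then $(n-1)(1-\gamma)/\gamma\ge T$, and $T^2\ge1-\gamma^{n-1}$ as in (14). This proves (7). ∎
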